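# Market power and price spikes in a McKean–Vlasov model of distributed electricity generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the option to install intermittent solar panels limits the profit of a dispatchable monopolist. The setting is the dynamic Stackelberg game of Aïd, Basei and Pham, with convex costs for the firm, a general strongly convex installation cost $C_1$, and a price that may depend on a nonzero part of the weather. The firm commits to a price above a floor, effective after a notice period. Its profit is bounded if and only if $\int_1^\infty a^{-2}\log^+C_1(a)\,da<\infty$. Under a bounded elasticity condition, which allows irreversible investment, every equilibrium with a price cap charges only the floor and the cap. If the integral is also finite, nearly optimal uncapped prices converge to the floor in measure, so any gain of the firm comes from rare spikes. For quadratic costs, the game reduces to one convex control problem, and the largest surcharge revenue, transmission included, is half the consumer's cost of self-sufficiency. With a zero floor, no discounting and a positive variance penalty, the long-term rate of this revenue is an explicit ground state energy. Weather indexation multiplies the rate by a factor in $[1,\pi^2)$, and $\pi^2$ is sharp.

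**JEL Classification:** L94, C73, D42, Q41.

**MSC Classification:** 91A65, 93E20, 91B24.

**Key words:** distributed generation, Stackelberg game, price spikes, state constraint, McKean–Vlasov.

## 1 Introduction

This paper asks how much market power an electricity firm keeps when its customers can install solar panels. Against an inelastic demand, a monopolist could earn any amount. Panels give the consumer an outside option, but they produce little in bad weather, and the firm can concentrate its charges on those periods.

Aïd, Basei and Pham (2020) [1] modelled this interaction as a game between a firm and a variance-averse consumer. They computed the optimal investment of both players for an arbitrary price process. They also formulated the dynamic Stackelberg problem, found it intractable, and replaced it by a static problem on long-term averages. They interpret its high price as a charge for insurance against intermittency. However, their price is independent of the weather, so it cannot depend on when the insurance is needed.

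State-dependent tariffs have been studied since Boiteux (1960) [2]; see Borenstein and Holland (2005) [3] for real-time pricing. The theory of stochastic Stackelberg games, for instance Yong (2002) [13], Fu and Horst [6] and Zhang and Zhang [14], describes equilibria by Riccati or forward-backward equations. Campi and Wu (2026) [4] study a planner who subsidises renewable capacity under a given bounded price function. In our game the price carries no quadratic penalty, the firm's value may be infinite, and a finite value need not be attained.

We keep the players and the form of the costs of [1], and let the price observe part of the weather. The installation cost may be any strongly convex function, which allows irreversible investment and a maximal installation rate. The price has a floor, and surcharges start after a notice period. Remark 4.1 shows why these two restrictions are needed.

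Our first contribution is a necessary and sufficient condition for distributed generation to bound market power (Theorem 4.1). If the price observes any part of the weather, the profit is bounded exactly when the logarithmic integral of the installation cost converges. In particular, any maximal installation rate leaves the firm with unbounded profit.

Our second contribution describes the optimal prices, under a bounded elasticity condition (Theorem 4.2). One inequality, uniform in the price cap, shows that intermediate prices are suboptimal. It does not require the firm's problem to be concave. When the profit is bounded, the expected discounted time that an equilibrium spends at a cap $M$ is $O(1/M)$. Without a cap, no price other than the floor can be an equilibrium.

Our third contribution is the solution for quadratic installation costs. The game, with all the firm's costs, reduces to one convex control problem (Theorem 4.3). For a firm that maximises revenue, we compute the undiscounted long-term value with a zero floor (Theorem 4.4). It equals the static value of [1] for weather-blind prices, and is always less than $\pi^2$ times that value.

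The proofs link the game to the problem of keeping solar generation above demand almost surely. For power costs, such state constraints go back to Lasry and Lions (1989) [10]. Recent work includes De Angelis and Ekström (2026) [5], Lise and Touzi (2026) [11] and, for McKean–Vlasov dynamics, Germain, Pham and Warin [8]. We use the barrier method of [10], and our integral test is of the Keller–Osserman type familiar from boundary blow-up problems. We also use the classical link between ergodic control and ground states, see Holland (1977) [9]. The spikes are an economic counterpart of the singular multipliers known for almost sure constraints [7].

Section 2 sets up the model, and Section 3 studies each player. Section 4 contains the main theorems. Section 5 treats prices fixed in advance, and Section 6 concludes.

## 2 Model and problem formulation

Let $W^0,W^1$ be independent Brownian motions with augmented filtration $\mathbb F$, and let $\mathbb F^0$ be the augmented filtration of $W^0$. For an installation rate $\alpha$, the distributed generation is
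$$dX^\alpha_t=b\alpha_t\,dt+X^\alpha_t(\sigma_0\,dW^0_t+\sigma_1\,dW^1_t),\qquad X_0^\alpha=x_0\in\mathbb R,$$
where $b>0$, $\sigma_0,\sigma_1\ge0$ and $\sigma^2:=\sigma_0^2+\sigma_1^2>0$. Prices are $\mathbb F^0$-adapted. Thus $\sigma_0=0$ is the weather-blind case of [1], and $\sigma_1=0$ is full real-time pricing.

The horizon is $T\in(0,\infty]$. The discount rate is $\rho\ge0$, with $\rho>\sigma^2$ if $T=\infty$. Let $\mu=e^{-\rho t}dt\otimes\mathbb P$, a finite measure on $[0,T)\times\Omega$. We write $\mathcal H$ and $\mathcal H^0$ for the $\mathbb F$- and $\mathbb F^0$-progressive processes in $L^2(\mu)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

By Itô's formula and Gronwall's lemma, $X^\alpha=X^0+S\alpha$ for a bounded linear operator $S$ on $\mathcal H$. A bar denotes projection on $\mathcal H^0$, that is, $\bar\xi_t=\mathbb E[\xi_t|\mathcal F^0_t]$. Then
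$$d\bar X^\alpha_t=b\bar\alpha_t\,dt+\sigma_0\bar X^\alpha_t\,dW^0_t.\tag{2.1}$$
One can view $\bar X^\alpha$ as the average generation of many consumers with independent local noises. The letter $k$ denotes constants that may change from line to line.

**Prices.** The price is $p_0+P_t$, where $p_0\ge0$ is a floor and $P$ is a surcharge. Fix a notice period $\tau\in(0,T)$. For a cap $M\in(0,\infty]$, the firm commits to an element of
$$\mathcal P_M=\{P\in\mathcal H^0:\ 0\le P\le M,\ P_t=0\text{ for }t<\tau\}.$$

**The consumer.** Her demand is a constant $D>0$. She takes $P$ as given and minimises $\mathcal C(\alpha)+(1+\theta)\langle P,D-X^\alpha\rangle$ over $\alpha\in\mathcal H$, where
$$\mathcal C(\alpha)=\int\Big(C_1(\alpha_t)+\eta\,\mathrm{Var}[X^\alpha_t]+(1+\theta)p_0(D-X^\alpha_t)\Big)d\mu .$$
Here $\theta\ge0$ is the transmission cost and $\eta\ge0$ is the variance penalty. As in [1], excess generation is credited at the same price.

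We assume that $C_1:\mathbb R\to(-\infty,\infty]$ is lower semicontinuous, that $C_1(0)=0$, and that $C_1(a)-\gamma a^2$ is convex for some $\gamma>0$. The *quadratic case* is that of [1], namely $C_1(a)=ca+\gamma a^2$ with $c\ge0$.

**The firm.** Its capacity is $Q^\nu_t=q_0+\int_0^t\nu_s\,ds$. Its cost, net of sales at the floor price, is
$$F(\alpha)=\inf_{\nu\in\mathcal H}\int\Big(h\nu^2+\lambda(D-X^\alpha-Q^\nu)^2+\Big(\frac{\pi_0X^\alpha+\pi_1Q^\nu}{D}-p_0\Big)(D-X^\alpha)\Big)d\mu,$$
with $h,\lambda>0$ and carbon tax parameters $\pi_0,\pi_1$. We assume either that $4\lambda D(\pi_1-\pi_0)>\pi_1^2$, as in the social planner's problem of [1], or that $\pi_0=\pi_1=p_0=0$.

Let $\hat\alpha(P)$ be the consumer's best response. The surcharge revenue and the profit are
$$R(P)=\langle P,D-X^{\hat\alpha(P)}\rangle,\qquad \Pi(P)=R(P)-F(\hat\alpha(P)).$$
A *Stackelberg equilibrium with cap $M$* is a maximiser of $\Pi$ on $\mathcal P_M$. We set $\Pi^*_M=\sup_{\mathcal P_M}\Pi$, $\Pi^*=\Pi^*_\infty$ and $R^*=\sup_{\mathcal P_\infty}R$.

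## 3 Optimal behaviour of the players

### 3.1 The consumer's problem

The functional $\mathcal C$ is proper, lower semicontinuous and strongly convex on $\mathcal H$. Let $\check\alpha$ be its minimiser and put
$$\mathcal C_0=\frac{\mathcal C-\mathcal C(\check\alpha)}{1+\theta},\qquad\text{so that}\qquad \mathcal C_0(\alpha)\ge\frac{\gamma}{1+\theta}\|\alpha-\check\alpha\|^2 .$$
Write $\mathcal C(\alpha)=\int C_1(\alpha)\,d\mu+\mathcal V(\alpha)$. Then $\mathcal V$ is a continuous convex polynomial of degree at most two on $\mathcal H$. The function $\phi(y)=\arg\min_a\{C_1(a)-ya\}$ is nondecreasing and Lipschitz.

**Lemma 3.1.** *For each $P\in\mathcal H^0$ the best response exists and is unique. It satisfies*
$$\|\hat\alpha(P)-\hat\alpha(P')\|\le k\|S^*(P-P')\|,\tag{3.1}$$
$$\hat\alpha(P)=\phi(Y),\qquad Y=(1+\theta)S^*P-\nabla\mathcal V(\hat\alpha(P)),\tag{3.2}$$
$$\mathcal C_0(\hat\alpha(P))+R(P)\le \mathcal C_0(\beta)+\langle P,D-X^\beta\rangle\qquad\text{for all }\beta\in\mathcal H.\tag{3.3}$$

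**Proof.** The consumer minimises the strongly convex functional $\mathcal C_0(\alpha)-\langle S^*P,\alpha\rangle$. This gives existence, uniqueness and (3.3). Strong monotonicity of $\partial\mathcal C_0$ gives (3.1). By the first-order condition, $\hat\alpha(P)$ minimises $\int(C_1(\alpha)-Y\alpha)\,d\mu$, and pointwise minimisation gives (3.2). □

### 3.2 The firm's problem

The integrand defining $F$ is convex and bounded below. This is clear if $\pi_0=\pi_1=p_0=0$. In the other case, its quadratic part in $(X,Q)$ has a diagonal entry $\lambda>0$ and determinant $\lambda(\pi_1-\pi_0)/D-\pi_1^2/(4D^2)>0$. The optimal $\nu$ is a continuous affine function of $\alpha$.

Hence $F$ is a continuous convex polynomial of degree at most two, bounded below. We use no other property of $F$. Every result on $\Pi$ therefore also holds for $R$, by taking $F=0$.

We will use the decomposition
$$\Pi(P)=\langle P,D-X^0\rangle-\mathcal N(P),\qquad \mathcal N(P)=\langle S^*P,\hat\alpha(P)\rangle+F(\hat\alpha(P)).\tag{3.4}$$
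By (3.1), $\Pi$ is continuous on $\mathcal H^0$. Truncating prices then shows that $\Pi^*_M\uparrow\Pi^*$ as $M\to\infty$.

### 3.3 The cost of self-sufficiency

For $x\in\mathbb R$, let
$$\mathcal A(x)=\{\beta\in\mathcal H:\ \bar X^\beta_t\ge x\text{ for all }t\in[\tau,T),\text{ a.s.}\}.$$
This set is closed and convex. Under a policy in $\mathcal A(D)$, consumers as a group never need the firm after time $\tau$. We call
$$G=\inf_{\mathcal A(D)}\mathcal C-\min_{\mathcal H}\mathcal C$$
the *cost of self-sufficiency*. Its finiteness is governed by the condition
$$\int_1^\infty\frac{\log^+C_1(a)}{a^2}\,da<\infty,\tag{L}$$
where $\log^+z=\log\max(z,1)$.

**Lemma 3.2.**

*(i) If (L) holds, each $\mathcal A(x)$ contains a control $\beta\in\mathcal H^0$ with $\mathcal C(\beta)<\infty$, whose definition does not involve $T$.*

*(ii) If $\sigma_0>0$ and (L) fails, then $\mathcal C(\beta/N)=\infty$ for all $\beta\in\mathcal A(D)$ and $N>0$.*

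The proof is in Appendix A.1. The next lemma identifies prices with multipliers of the constraint.

**Lemma 3.3.** *If $\mathcal G$ is proper, lower semicontinuous and strongly convex on $\mathcal H$, then*
$$\sup_{P\in\mathcal P_\infty}\ \min_{\beta\in\mathcal H}\big\{\mathcal G(\beta)+\langle P,D-X^\beta\rangle\big\}=\inf_{\mathcal A(D)}\mathcal G\in(-\infty,\infty].$$

**Proof.** We have $\langle P,D-X^\beta\rangle=\langle P,D-\bar X^\beta\rangle\le0$ for $\beta\in\mathcal A(D)$. This gives "$\le$".

For the converse, suppose that the left side equals $v<\infty$. Put $\Delta(\beta)=(D-\bar X^\beta)^+1_{t\ge\tau}$, let $\beta_n$ minimise $\mathcal G+\frac n2\|\Delta\|^2$, and set $P_n=n\Delta(\beta_n)\in\mathcal P_\infty$. The first-order condition is $S^*P_n\in\partial\mathcal G(\beta_n)$. So $\beta_n$ attains the inner minimum for $P_n$, and
$$\mathcal G(\beta_n)+n\|\Delta(\beta_n)\|^2\le v.$$
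Thus $(\beta_n)$ is bounded and $\Delta(\beta_n)\to0$. By weak lower semicontinuity of $\mathcal G$ and $\|\Delta\|$, a weak limit point lies in $\mathcal A(D)$ and satisfies $\mathcal G\le v$. □

Finally, no policy can hold generation very close to demand.

**Lemma 3.4.** *If $\sigma_0>0$, then $\mu(|\bar X^\beta-D|<\varepsilon)\le k(1+\|\beta\|)\varepsilon$ for all $\beta\in\mathcal H$ and $\varepsilon>0$.*

**Proof.** Since $\mu$ is finite, we may assume $\varepsilon\le D/2$. Let $Z=\bar X^\beta$, and define $f$ by $f''=1_{(D-\varepsilon,D+\varepsilon)}$ and $f(D)=f'(D)=0$. Then $|f'|\le\varepsilon$ and $0\le f(z)\le\varepsilon|z-D|$. The Itô–Tanaka formula and (2.1) give
$$\frac{\sigma_0^2}2\int Z^2f''(Z)\,d\mu\le e^{-\rho T}\mathbb E f(Z_T)+\int\big(\rho f(Z)-b\bar\beta f'(Z)\big)d\mu\le k(1+\|\beta\|)\varepsilon .$$
If $T=\infty$ the terminal term is absent, because $\liminf_{t\to\infty}e^{-\rho t}\mathbb E|Z_t-D|=0$. We conclude since $Z\ge D/2$ where $f''(Z)=1$. □

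## 4 Equilibrium prices and market power

### 4.1 When market power is bounded

**Theorem 4.1.** *Let $\sigma_0>0$. The following are equivalent:*

*(a) $\Pi^*<\infty$;*

*(b) $R^*<\infty$;*

*(c) $G<\infty$;*

*(d) condition (L).*

*If $\sigma_0=0$, then (a), (b) and (c) hold whenever $C_1$ is finite on $\mathbb R_+$.*

**Proof.** Lemma 3.2 gives (c)⇔(d). Taking $\beta\in\mathcal A(D)$ in (3.3) gives $R^*\le G/(1+\theta)$, so (c)⇒(b). Since $F$ is bounded below, (b)⇒(a). These two implications also hold for $\sigma_0=0$. In that case $\beta_t=(D-x_0)^+(b\tau)^{-1}1_{t<\tau}$ lies in $\mathcal A(D)$, which proves the last assertion.

It remains to prove (a)⇒(d). Choose $k_0>0$ with $F\le k_0(1+\mathcal C_0)$ and put $N=k_0+2$. Let $P\in\mathcal P_\infty$ and $\alpha=\hat\alpha(P)$. By (3.3) with $\beta=0$,
$$\mathcal C_0(\alpha)\le\mathcal C_0(0)+\langle S^*P,\alpha\rangle.$$
Hence, by (3.4),
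$$\begin{aligned}\Pi(P)&\ge\langle P,D-X^0\rangle-\langle S^*P,\alpha\rangle+\mathcal C_0(\alpha)-(k_0+1)\mathcal C_0(\alpha)-k_0\\&\ge\mathcal C_0(\alpha)+\langle P,D-X^{N\alpha}\rangle-k\\&\ge\min_\beta\big\{\mathcal C_0(\beta/N)+\langle P,D-X^\beta\rangle\big\}-k,\end{aligned}$$
with $k$ independent of $P$. Lemma 3.3 yields
$$\Pi^*\ge\inf_{\beta\in\mathcal A(D)}\mathcal C_0(\beta/N)-k.$$
If (L) fails, the right side is infinite by Lemma 3.2(ii). □

**Interpretation and comments.** Condition (L) holds for finite costs of polynomial growth, and for growth like $\exp(a^r)$ with $r<1$. It fails for growth like $\exp(a/\log a)$, and whenever the installation rate is bounded above.

The condition does not involve the unit price of panels, the variance penalty or the carbon tax. Whether the consumer is protected depends only on the cost of installing very quickly. The criterion is also the same for every $\sigma_0>0$. For an exponential cost, an arbitrarily small amount of weather information changes the firm's value from finite to infinite.

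**Remark 4.1.** Both restrictions on prices are needed. By (3.1), $\mathcal N$ is bounded on sets where $\|S^*P\|$ is bounded.

- Suppose $\tau=0$ and $x_0<D$. For small $t$ we have $|\mathbb E(S\beta)_t|\le k\sqrt t\,\|\beta\|$. So $P=\varepsilon^{-3/2}1_{[0,\varepsilon]}$ keeps $\|S^*P\|$ bounded, and $\Pi(P)\to\infty$ as $\varepsilon\to0$.
- Suppose $\sigma_0>0$ and $P$ may have either sign after $\tau$. A bounded profit would give $|\langle P,D-X^0\rangle|\le k\|S^*P\|$. The Riesz theorem would then provide $\beta$ with $\bar X^\beta=D$ after $\tau$, contradicting Lemma 3.4.

### 4.2 Price spikes

We now assume that the installation rate has bounded elasticity:
$$|y|\,\phi'(y)\le k(1+|\phi(y)|)\qquad\text{for a.e. }y.\tag{E}$$
This holds for $C_1(a)=ca+\gamma a^2+\gamma'|a|^r$ with $\gamma'\ge0$ and $r\ge2$, restricted to any closed interval containing $0$. Indeed, where $\phi'\neq0$, the left side equals $|C_1'(a)|/C_1''(a)$ at $a=\phi(y)$.

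**Theorem 4.2.** *Let $\sigma_0>0$ and assume (E). There is a constant $k$ such that, for all $M\in(0,\infty]$ and $P\in\mathcal P_M$,*
$$\Big(\int\min(P,M-P,1)\,d\mu\Big)^2\le k\,\big(1+\|\hat\alpha(P)\|\big)\big(\Pi^*_M-\Pi(P)\big).\tag{4.1}$$
*Consequently:*

*(i) Every equilibrium with a finite cap $M$ takes only the values $0$ and $M$, $\mu$-a.e.*

*(ii) Without a cap, the only possible equilibrium is $P=0$. There is none if $\Pi^*>\Pi(0)$, which holds for instance when $x_0<D$ and $\tau$ is small enough.*

*(iii) If (L) holds, every equilibrium with a finite cap satisfies $\mu(P=M)\le k/M$. Moreover, every sequence $P_n\in\mathcal P_\infty$ with $\Pi(P_n)\to\Pi^*$ tends to $0$ in $\mu$-measure.*

**Proof.** *Step 1: a Lipschitz estimate.* By (E) and the monotonicity of $\phi$,
$$|y\phi(y)-y'\phi(y')|\le k\big(1+|\phi(y)|+|\phi(y')|\big)|y-y'|.$$
By (3.2),
$$(1+\theta)\langle S^*P,\hat\alpha\rangle=\int Y\phi(Y)\,d\mu+\langle\nabla\mathcal V(\hat\alpha),\hat\alpha\rangle .$$
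Both $\hat\alpha$ and $Y$ are Lipschitz functions of $S^*P$. The last term and $F$ are continuous polynomials of degree at most two in $\hat\alpha$. The Cauchy–Schwarz inequality therefore gives
$$|\mathcal N(P)-\mathcal N(P')|\le k\big(1+\|\hat\alpha(P)\|+\|\hat\alpha(P')\|\big)\|S^*(P-P')\|,\tag{4.2}$$
with $k$ independent of $\tau$ and $M$.

*Step 2: proof of (4.1).* Put $u=\min(P,M-P,1)$ and $\mathcal U=\{q\in\mathcal H^0:|q|\le u\}$. For $q\in\mathcal U$ we have $P+q\in\mathcal P_M$ and $\|\hat\alpha(P+q)\|\le\|\hat\alpha(P)\|+k$. Hence, with $L=k(1+\|\hat\alpha(P)\|)\ge1$,
$$\Pi(P+q)-\Pi(P)\ge\langle q,D-X^0\rangle-L\|S^*q\|=\min_{\|\beta\|\le L}\langle q,D-X^\beta\rangle .$$
The last pairing is affine and weakly continuous in each variable, and both variables range over convex weakly compact sets. By Sion's minimax theorem [12], the maximum over $q$ and the minimum over $\beta$ can be exchanged. Thus
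$$\Pi^*_M-\Pi(P)\ge\min_{\|\beta\|\le L}\int u\,|D-\bar X^\beta|\,d\mu .$$
Since $u\le1$, Lemma 3.4 bounds the integral below by $\varepsilon(\int u\,d\mu-kL\varepsilon)$ for every $\varepsilon>0$. Optimising over $\varepsilon$ gives (4.1).

*Step 3: consequences.* Statement (i) and the first part of (ii) follow at once. If $x_0<D$, take $P=1_{[\tau,2\tau]}$. As $\tau\to0$, we have $\langle P,D-X^0\rangle\sim(D-x_0)\tau$, while $\|S^*P\|=O(\tau^{3/2})$ as in Remark 4.1. By (4.2), $\Pi(P)>\Pi(0)$ for small $\tau$.

Under (L), Lemma 3.2(i) provides $\beta\in\mathcal A(D+1)$ of finite cost. Then (3.3) gives
$$\mathcal C_0(\hat\alpha(P))+\int P\,d\mu\le\mathcal C_0(\beta)-\inf F-\Pi(P).$$
So $\|\hat\alpha(P)\|$ and $\int P\,d\mu$ are bounded on $\{P\in\mathcal P_\infty:\Pi(P)\ge\Pi(0)-1\}$. Together with (i) and (4.1), this proves (iii). □

**Interpretation and comments.** The spikes arise although demand is constant and generation has continuous paths. They come from the firm's incentives. By moving a charge to states with low solar output, the firm collects more from demand while giving the same reward to new panels.

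Under (L), raising the cap brings the profit up to $\Pi^*$, while the expected time spent above the floor tends to zero. Observing that the price is almost always low therefore does not show that market power is weak.

### 4.3 Exact solution for quadratic costs

In the quadratic case, let $\Gamma$ be the inverse of the Hessian of $\mathcal C_0$, and let $B\ge0$ be the Hessian of $F$. Put
$$\mathcal M=2\Gamma+\Gamma B\Gamma,\qquad\check\beta=\check\alpha+\Gamma\nabla F(\check\alpha),\qquad\mathcal G(\beta)=\tfrac12\langle\beta-\check\beta,\mathcal M^{-1}(\beta-\check\beta)\rangle .$$
The operators $\Gamma$ and $\mathcal M$ are bounded, self-adjoint and coercive.

**Theorem 4.3.** *Consider the quadratic case.*

*(i) The firm's value is $\Pi^*=\Pi(0)+\min_{\mathcal A(D)}\mathcal G$.*

*(ii) The largest surcharge revenue satisfies*
$$(1+\theta)R^*=\tfrac12\,G.$$
*If $P_n\in\mathcal P_\infty$ and $R(P_n)\to R^*$, then $\hat\alpha(P_n)\to\frac12(\check\alpha+\beta^*)$ in $\mathcal H$, where $\beta^*$ minimises $\mathcal C$ on $\mathcal A(D)$.*

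*(iii) If $\sigma_0>0$ and $M<\infty$, the unique equilibrium is*
$$P_t=M\,1_{\{t\ge\tau,\ \bar X^{\beta_M}_t<D\}},$$
*where $\beta_M$ minimises $\mathcal G(\beta)+M\int_{t\ge\tau}(D-\bar X^\beta)^+d\mu$ over $\mathcal H$.*

**Proof.** We have $\hat\alpha(P)=\check\alpha+\Gamma S^*P$. Expanding $R$ and $F$ gives
$$\begin{aligned}\Pi(P)-\Pi(0)&=\langle P,D-X^{\check\beta}\rangle-\tfrac12\langle S^*P,\mathcal MS^*P\rangle\\&=\min_\beta\big\{\mathcal G(\beta)+\langle P,D-X^\beta\rangle\big\}.\end{aligned}\tag{4.3}$$
The minimum is attained at $\beta(P)=\check\beta+\mathcal MS^*P$. Lemmas 3.2(i) and 3.3 give (i).

For $F=0$ we have $\mathcal G=\mathcal C_0/2$ and $\beta(P)=2\hat\alpha(P)-\check\alpha$. This gives the formula in (ii). The functional in braces is strongly convex, has minimum $R(P)$, and is at most $R^*$ at $\beta^*$. Hence $\|\beta(P)-\beta^*\|^2\le k(R^*-R(P))$, which completes (ii).

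For (iii), the continuous concave function $\Pi$ attains its maximum on the weakly compact set $\mathcal P_M$. Its gradient in $\mathcal H^0$ is $D-\bar X^{\beta(P)}$, which is nonzero $\mu$-a.e. by Lemma 3.4. So any maximiser satisfies $P=M1_{\{t\ge\tau,\ \bar X^{\beta(P)}<D\}}$. For this $P$, the functional in braces in (4.3) lies below the functional in (iii), and they agree at $\beta(P)$. Hence $\beta(P)=\beta_M$. □

**Interpretation and comments.** The factor one half is that of a textbook monopoly with linear demand. Here it applies to the cost of covering demand in every state that the price can observe.

The equilibrium is especially simple for a revenue maximiser with $x_0=c=p_0=0$. Then $\check\alpha=0$ and $X^{\beta_M}=2X^{\hat\alpha}$. After $\tau$, the firm charges the cap exactly when average solar generation is below $D/2$, and charges nothing otherwise. The level $D/2$, which bounds the long-term average capacity in the static problem of [1] without carbon tax, is now the threshold that triggers the spikes.

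### 4.4 The long-term value of weather indexation

Without a carbon tax, the static criterion of [1] reduces to revenue. We now compute its dynamic counterpart. Put $g=\gamma/b^2$, and let $K$ be the positive root of
$$K^2/g=\sigma^2K+\eta .$$
This is the constant $K$ of [1] at $\rho=0$. For $\sigma_0=0$, set $\Lambda=\sigma^2K$. For $\sigma_0>0$, let $\Lambda$ be the minimum of
$$\mathcal E(\psi)=g\sigma_0^4\int_0^1\psi'^2\,du+(\eta+\sigma_1^2K)\int_0^1\frac{\psi^2}{u^2}\,du-\eta\Big(\int_0^1\frac{\psi^2}{u}\,du\Big)^2$$
over $\psi\in H^1_0(0,1)$ with $\int_0^1\psi^2\,du=1$.

**Theorem 4.4.** *Consider the quadratic case with $\eta>0$ and $\rho=p_0=0$. As $T\to\infty$,*
$$R^*=\frac{\Lambda D^2}{2(1+\theta)}\,T+O(\sqrt T).$$
*For all parameter values,*
$$1\le\frac{\Lambda}{\sigma^2K}<\pi^2 .$$
*If $\sigma_1=0$, this ratio tends to $\pi^2$ as $\eta\downarrow0$.*

The proof is in Appendix A.2.

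**Interpretation and comments.** Setting $\rho=\pi_0=\pi_1=0$ in the formulae of [1] gives the price $\sigma^2KD/(1+\theta)$ and the residual demand $D/2$. Their product is our revenue rate for $\sigma_0=0$. The ratio $\Lambda/(\sigma^2K)$ is thus the factor by which weather indexation multiplies the firm's maximal long-term revenue.

The Euler equation of $\mathcal E$ is a radial Coulomb equation with a wall at $u=1$. The proof shows that $\psi^2$ is the stationary density of $D/\bar X$ under an asymptotically cheapest self-sufficient policy.

**Numerical illustration.** Take $b=0.15$, $\sigma=0.3$, $\gamma=1$ and $\eta=87600$, as in [1]. Then $K/(g\sigma^2)\approx494$, and the bound (A.7) shows that the factor is below $2$. For a consumer who is almost indifferent to variance, full real-time pricing gives a factor close to $9.87$.

## 5 Extension to prices fixed in advance

Tariffs are often fixed a short time before delivery. For $0<\delta\le\tau$, let $\Pi^{*,\delta}$ be the supremum of $\Pi$ over those $P\in\mathcal P_\infty$ for which $P_t$ is $\mathcal F^0_{t-\delta}$-measurable for $t\ge\tau$.

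**Proposition 5.1.** *We have $\Pi^{*,\delta}\uparrow\Pi^*$ as $\delta\downarrow0$. If $x_0\ge0$ and $C_1(D/(b\delta))<\infty$, then $\Pi^{*,\delta}<\infty$.*

**Proof.** The Brownian filtration is left-continuous. So, for $P\in\mathcal P_\infty$, the prices $\mathbb E[P_t|\mathcal F^0_{t-\delta}]1_{t\ge\tau}$ converge to $P$ in $\mathcal H^0$. The first claim follows from the continuity of $\Pi$.

For the second, take $\beta\equiv D/(b\delta)$. Then $X^\beta\ge0$ and $\mathbb E[X_t^\beta|\mathcal F_{t-\delta}]=X^\beta_{t-\delta}+D\ge D$. Thus $\langle P,D-X^\beta\rangle\le0$ for every delayed price, and (3.3) bounds the profit. □

**Interpretation and comments.** For $x_0\ge0$ and finite costs, any mandatory delay bounds market power. When $\sigma_0>0$, the bound is uniform over short delays exactly when (L) holds.

## 6 Conclusions

When prices respond to the weather, distributed generation bounds the firm's profit exactly when self-sufficiency has finite cost, and condition (L) decides when this happens. Under (E) and (L), the firm exercises its remaining power through rare spikes. For quadratic costs, the surcharges it can collect, transmission included, are half the cost of self-sufficiency.

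Three questions remain open here. We prove the existence of a capped equilibrium only for quadratic costs. The constant $\pi^2$ concerns revenue, and we have no such constant for profit. Finally, we do not treat a firm that cannot commit or that faces competitors.

## A Appendix

### A.1 Proof of Lemma 3.2

**(i)** We may assume $x\ge x_0$. Let $\underline z(t)$ increase linearly from $x_0-1$ at time $0$ to $x$ at time $\tau$, and stay constant afterwards. Choose $s>0$ with $\sigma_0|\xi+\underline z(t)|\le s$ for all $t$ and all $\xi\in[0,1]$.

Under (L), $C_1$ is finite and continuous on $\mathbb R_+$. Put
$$\Psi(a)=1+a+a^2+C_1(2a/b)^+\quad(a\ge0),\qquad a(v)=\Psi^{-1}(e^v)\quad(v>0).$$
The function $\Psi^{-1}$ is 1-Lipschitz, so $a(v)\le e^v-1$ and $\int_0^1dv/a(v)=\infty$. By Fubini's theorem and (L),
$$\int_1^\infty\frac{dv}{a(v)}=\int_{a(1)}^\infty\frac{\log\Psi(r)-1}{r^2}\,dr<\infty .$$
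Hence $v\mapsto s^2\int_v^\infty dv'/a(v')$ is a decreasing $C^1$ bijection of $(0,\infty)$. Let $v(\xi)$ be its inverse and set $A(\xi)=a(v(\xi))$. Then $A$ is positive, decreasing and locally Lipschitz. Moreover $v'=-A/s^2$ and $\Psi(A)=e^{v}$.

Take a nonnegative $w\in C^2(0,\infty)$ that vanishes on $[2,\infty)$ and satisfies $w'=-e^{v}$ on $(0,1]$. Then $w(0+)=\infty$, since
$$\int_0^1e^{v(\xi)}\,d\xi=s^2\int_{v(1)}^\infty\frac{e^v}{a(v)}\,dv=\infty .$$
Consider, until it leaves $(0,\infty)$, the solution of
$$d\xi_t=A(\xi_t)\,dt+\sigma_0(\xi_t+\underline z(t))\,dW^0_t,\qquad\xi_0=1.$$
On $(0,1]$ its generator satisfies
$$\mathcal L_tw\le\tfrac12s^2w''+Aw'=-\tfrac12A\Psi(A).$$
On $[1,\infty)$, both $\mathcal L_tw$ and $A$ are bounded. Thus $\mathcal L_tw+\frac12A(1)\Psi(A)\le k$ everywhere.

The coefficients have linear growth on $[1,\infty)$, so $\xi$ does not explode to $+\infty$. Itô's formula, localisation and Fatou's lemma now show that $\xi$ never reaches $0$ and that
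$$\mathbb E\int_0^t\Psi(A(\xi_r))\,dr\le k(1+t).$$
Set $\beta=(\underline z'+A(\xi))/b$. Then $\beta\in\mathcal H^0$ and $\bar X^\beta=\xi+\underline z$, so $\beta\in\mathcal A(x)$. By convexity $C_1(\beta)\le k+\Psi(A(\xi))$, so $\mathcal C(\beta)<\infty$.

**(ii)** The idea is to change the probability so that the weather deteriorates quickly, at a speed chosen to make the cost of resisting outweigh the rarity of the event.

Put $\Psi(a)=C_1(a^+/N)^+$, a convex function on $\mathbb R$. It suffices to show that $\int\Psi(\beta)\,d\mu=\infty$. By Jensen's inequality we may assume $\beta=\bar\beta$. Let $Z=\bar X^\beta$, so that $Z\ge D$ on $[\tau,T)$. Itô's formula for $\log Z$ gives
$$\frac bD\int_\tau^t\beta_s^+\,ds\ge-\log\frac{Z_\tau}D-\sigma_0(W^0_t-W^0_\tau),\qquad \tau\le t<T.\tag{A.1}$$
Fix $t_1\in(\tau,T)$ with $t_1\le\tau+1$. Choose $r\ge12$ such that $\mathbb P(\log(Z_\tau/D)>\sigma_0r/4)\le1/8$. Put $\kappa=\sigma_0D/(4b)$ and $\Theta=(r+1)/(t_1-\tau)$.

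The function $\varphi(a)=\Psi(\kappa a)/(\kappa a)\in[0,\infty]$ is nondecreasing on $(0,\infty)$ and tends to $\infty$. For $j\ge1$, define
$$\zeta_j=\Theta+\inf\{a>0:\varphi(a)\ge e^j\}.$$
Then $\varphi(\zeta_j)\ge e^j$. Since (L) fails,
$$\sum_j\frac1{\zeta_j}=\int_0^\infty\frac{\#\{j:\zeta_j\le\Theta+a\}}{(\Theta+a)^2}\,da\ge\int_0^\infty\frac{\log^+\varphi(a)-1}{(\Theta+a)^2}\,da=\infty .$$

Fix $n$, and choose $n'$ such that $I:=\sum_{j=n+1}^{n'}1/\zeta_j\in[r,r+1]$. Starting at time $\tau$, let $\zeta(t)$ equal $\zeta_j$ on consecutive intervals of length $\zeta_j^{-2}$, for $j=n+1,\dots,n'$. These intervals end at a time $t_2\le\tau+I/\Theta\le t_1$. With $V_t=\int_\tau^t\zeta^2\,ds$, we have
$$\int_\tau^{t_2}\zeta\,dt=I,\qquad\varphi(\zeta(t))\ge e^{n+V_t}.\tag{A.2}$$

Let $\mathbb Q$ have density process $L_t=\exp(-\int_\tau^t\zeta\,dW^0-V_t/2)$ on $[\tau,t_2]$. Under $\mathbb Q$, the process $\tilde W_t=W^0_t-W^0_\tau+\int_\tau^t\zeta\,ds$ is a Brownian motion, $L_te^{-V_t}$ is a positive martingale of mean one, and the law of $Z_\tau$ is unchanged. By the inequalities of Chebyshev and Doob, the event
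$$E=\Big\{\log\frac{Z_\tau}D\le\frac{\sigma_0r}4,\quad \tilde W_{t_2}\le\frac r4,\quad\sup_{[\tau,t_2]}L_te^{-V_t}\le4\Big\}$$
satisfies $\mathbb Q(E)\ge1-\frac18-\frac19-\frac14\ge\frac12$.

On $E$, (A.1) gives $\int_\tau^{t_2}\beta^+dt\ge2\kappa I$. Therefore $\int_\tau^{t_2}\beta\,1_{\beta\ge\kappa\zeta}\,dt\ge\kappa r$ on $E$. Where $\beta_t\ge\kappa\zeta(t)$, (A.2) gives $\Psi(\beta_t)\ge\beta_te^{n+V_t}$. Hence
$$\mathbb E\int_\tau^{t_1}\Psi(\beta_t)\,dt\ge\mathbb E^{\mathbb Q}\int_\tau^{t_2}\frac{\Psi(\beta_t)}{L_t}\,dt\ge\frac{\kappa r}8\,e^n .$$
Letting $n\to\infty$ completes the proof. □

### A.2 Proof of Theorem 4.4

Dividing $X$ and $\alpha$ by $D$ divides the cost by $D^2$ and changes only $x_0$ and $c$. So we take $D=1$. By Theorem 4.3(ii), the first assertion becomes $G=\Lambda T+O(\sqrt T)$. All constants below are independent of $T\ge\tau+2$.

*Step 1: a priori bounds.* For $\alpha\in\mathcal H$, write $X=X^\alpha$, $v(t)=\mathrm{Var}[X_t]$ and $J=\int_0^T(\mathbb E(b\alpha_t)^2+v(t))\,dt$. We have
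$$v'=2\,\mathrm{Cov}(X,b\alpha)+\sigma^2\mathbb EX^2 .$$
Multiplying by $\min(1,T-t)$ and integrating by parts gives $\sigma^2\int_0^{T-1}\mathbb EX_t^2\,dt\le2J$.

Gronwall's lemma gives $\mathbb EX_t^2\le k(\mathbb EX_s^2+J)$ for $0\le t-s\le2$. Average over $s\in[t-2,t-1]$, or take $s=0$ if $t\le2$. This yields
$$\sup_{t\le T}\mathbb EX_t^2\le k(1+J).$$
The linear installation cost equals $\frac cb(\mathbb EX_T-x_0)$, so
$$\mathcal C(\alpha)\ge\min(g,\eta)J-k\sqrt{1+J}.$$
The feedback $b\alpha=-\sigma^2X$ has bounded cost. Hence $\min\mathcal C=O(1)$. Moreover, $\mathcal C(\alpha)=O(T)$ implies $\sup_t\mathbb EX_t^2=O(T)$.

*Step 2: removing the local noise.* We complete the square, as in [1]. Let $K_t$ solve
$$\dot K_t=K_t^2/g-\sigma^2K_t-\eta,\qquad K_T=0.$$
Then $0\le K_t\le K$, and $K-K_t$ decays exponentially in $T-t$. In particular, $\int_0^T(K-K_t)\,dt=O(1)$.

Put $Z=\bar X$, $a=b\bar\alpha$, $\tilde X=X-Z$ and $\tilde a=b\alpha-a$. Then
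$$\frac d{dt}\mathbb E\tilde X^2=2\mathbb E[\tilde X\tilde a]+\sigma^2\mathbb E\tilde X^2+\sigma_1^2\mathbb EZ^2.$$
Integrating the derivative of $K_t\mathbb E\tilde X_t^2$ gives
$$\begin{aligned}\mathcal C(\alpha)={}&\frac cb(\mathbb EZ_T-x_0)+\int_0^T\big(g\mathbb Ea_t^2+\eta\mathrm{Var}[Z_t]+\sigma_1^2K_t\mathbb EZ_t^2\big)dt\\&+g\int_0^T\mathbb E\big(\tilde a_t+K_t\tilde X_t/g\big)^2dt.\end{aligned}\tag{A.3}$$
For any $a\in\mathcal H^0$, the feedback $b\alpha=a-K_t(X-Z)/g$ has projection $a$ and cancels the last term.

The same identity holds with $(Z,a,\sigma_1)$ replaced by $(\mathbb EX,b\mathbb E\alpha,\sigma)$. On $\mathcal A(1)$ we have $\mathbb EX_t\ge1$ after $\tau$. Therefore
$$G\ge\sigma^2KT-O(1).\tag{A.4}$$
If $\sigma_0=0$, the choice $a_t=(1-x_0)\tau^{-1}1_{t<\tau}$ attains this bound up to $O(1)$. From now on, $\sigma_0>0$.

*Step 3: the ground state.* By Hardy's inequality, $\mathcal E$ is finite and differentiable on $H^1_0$. On the constraint set, the Cauchy–Schwarz inequality gives $\mathcal E\ge g\sigma_0^4\int\psi'^2$. So a minimising sequence has a subsequence converging weakly in $H^1_0$ and uniformly. Since $\psi^2/u\le\int\psi'^2$, the last term of $\mathcal E$ converges. The other terms are lower semicontinuous. Hence there is a minimiser $\psi$, which we may take nonnegative.

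Put $m=\int_0^1\psi^2u^{-1}du$ and $U(z)=\eta(z-m)^2+\sigma_1^2Kz^2$. The Euler equation is
$$-g\sigma_0^4\psi''+U(1/u)\psi=\Lambda\psi ,$$
where the multiplier is identified by testing against $\psi$. Uniqueness for this equation gives $\psi>0$ on $(0,1)$ and $\psi'(1)<0$.

The origin is a regular singular point with exponents $\ell>1$ and $1-\ell$, where $g\sigma_0^4\ell(\ell-1)=\eta+\sigma_1^2K$. As $\psi$ is bounded, $\psi=u^\ell\chi(u)$ with $\chi$ analytic and $\chi(0)>0$.

For $z>1$, set
$$A(z)=-\sigma_0^2\frac{\psi'}{\psi}\Big(\frac1z\Big)=\frac{\sigma_0^2}{z-1}-\sigma_0^2\ell z+O(1),\tag{A.5}$$
and let $w$ be a primitive of $-2gA$. Then $w(z)=g\sigma_0^2(\ell z^2-2\log(z-1))+O(z)$. The Euler equation becomes
$$\tfrac12\sigma_0^2z^2w''+Aw'+gA^2+U=\Lambda .\tag{A.6}$$

Consider the diffusion $dZ=A(Z)\,dt+\sigma_0Z\,dW^0$ on $(1,\infty)$. Its scale density $\psi(1/z)^{-2}$ is not integrable at either end, so it never leaves this interval. Its normalised speed density is $\psi(1/z)^2z^{-2}$, which gives an invariant probability. A stationary version $Z^*$ therefore satisfies $\mathbb EZ^*=m$ and
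$$g\mathbb EA(Z^*)^2+\eta\mathrm{Var}[Z^*]+\sigma_1^2K\,\mathbb E(Z^*)^2=\mathcal E(\psi)=\Lambda .$$

*Step 4: upper bound.* On $[0,\tau)$ use the control of Lemma 3.2(i) with $x=2$. Then $Z_\tau\ge2$ and $Z_\tau\in L^2$, so $w(Z_\tau)$ is integrable. After $\tau$ use $a=A(Z)$. As $w$ is bounded below, (A.6), Itô's formula and Fatou's lemma give
$$\mathbb Ew(Z_T)+\mathbb E\int_\tau^T\big(ga_t^2+U(Z_t)\big)dt\le\mathbb Ew(Z_\tau)+\Lambda(T-\tau).$$
Now $\mathrm{Var}[Z]\le\mathbb E(Z-m)^2$, $K_t\le K$ and $cz/b\le w(z)+k$. With the feedback of Step 2, (A.3) yields $G\le\Lambda T+O(1)$.

*Step 5: lower bound.* A competing policy may have a mean that varies in time, so (A.6) alone does not give a lower bound. We use convexity and a coupling.

Let $\alpha$ minimise $\mathcal C$ on $\mathcal A(1)$, with $Z$ and $a$ as in Step 2. On an enlarged space, let $Z^*$ be stationary on $[\tau,T]$, driven by $W^0$, with $Z^*_\tau$ independent of both Brownian motions. Put
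$$a^*=A(Z^*),\qquad Y=w'(Z^*)=-2ga^*,\qquad\Delta=Z-Z^*.$$
By Steps 1 and 4, $\sup_t\mathbb E\Delta_t^2=O(T)$.

Differentiating (A.6) gives $\frac12\sigma_0^2z^2w'''+Aw''=-U'-\sigma_0^2zw''$. By Itô's formula,
$$N_t=Y_t\Delta_t+\int_\tau^tH_s\,ds,\qquad H=U'(Z^*)\Delta+2ga^*(a-a^*),$$
is a local martingale. Since $Z\ge1$, we have $-\Delta/(Z^*-1)\le1$. By (A.5),
$$Y\Delta\le2g\sigma_0^2+kZ^*|\Delta| .$$
The processes $Z$ and $Z^*$ have square-integrable initial values and coefficients, hence square-integrable suprema on $[\tau,T]$. So $N$ is bounded above by an integrable variable, and Fatou's lemma gives $\mathbb EN_T\ge\mathbb EN_\tau$. Since $\mathbb EY_t^2$ is a finite constant,
$$\int_\tau^T\mathbb EH_t\,dt\ge-k\sqrt T .$$

By convexity and $\mathbb EZ^*=m$,
$$\begin{aligned}g\mathbb Ea_t^2+\eta\mathrm{Var}[Z_t]+\sigma_1^2K_t\mathbb EZ_t^2\ \ge\ &\Lambda+\mathbb EH_t\\&-\sigma_1^2(K-K_t)\,\mathbb E\big[(Z_t^*)^2+2Z_t^*\Delta_t\big].\end{aligned}$$
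The last term integrates to $O(\sqrt T)$. Since $c\,\mathbb EZ_T\ge0$, (A.3) gives $G\ge\Lambda T-O(\sqrt T)$. This proves the first assertion.

*Step 6: the constant $\pi^2$.* The bound $\Lambda\ge\sigma^2K$ follows from (A.4).

For the upper bound it suffices to treat $\sigma_1=0$. Indeed, apply Step 4 with the single Brownian motion $(\sigma_0W^0+\sigma_1W^1)/\sigma$ and volatilities $(\sigma,0)$. The resulting policy keeps $X$ itself above $1$ after $\tau$, and hence also $\bar X$. So $\Lambda$ is at most its value for $(\sigma,0)$.

Let $\sigma_1=0$ and $\kappa=K/(g\sigma^2)>1$. Then $\eta=g\sigma^4\kappa(\kappa-1)$, and
$$\frac\Lambda{\sigma^2K}=\frac1\kappa\min_\psi\Big\{\int_0^1\psi'^2\,du+\kappa(\kappa-1)\mathrm{Var}_\psi(1/u)\Big\},$$
where $u$ has density $\psi^2$.

Suppose first that $\kappa\le25/16$, and take $\psi=\sqrt2\sin\pi u$. Then $\int\psi'^2=\pi^2$, and $\mathbb E_\psi u^{-1}\ge2$ by Jensen's inequality. Also
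$$\mathbb E_\psi u^{-2}=2\pi\int_0^\pi\frac{\sin^2x}{x^2}\,dx<\pi^2.$$
Thus $\kappa\mathrm{Var}_\psi(1/u)<\frac{25}{16}(\pi^2-4)<\pi^2$, and the ratio is less than $\pi^2$.

Suppose now that $\kappa\ge25/16$. Put $n=\sqrt\kappa\ge5/4$ and take $\psi$ proportional to $u^n(1-u)$. Beta integrals give
$$\int_0^1\psi'^2\,du=\frac{n(n+1)(2n+3)}{2n-1},\qquad\mathrm{Var}_\psi(1/u)=\frac{3(2n+3)}{4n^2(2n-1)} .$$
Therefore
$$\frac\Lambda{\sigma^2K}\le\frac{2n+3}{2n-1}\Big(\frac74+\frac1n-\frac3{4n^2}\Big)\le\frac{11}3\cdot\frac{25}{12}<\pi^2 .\tag{A.7}$$

Finally, the Poincaré inequality $\int\psi'^2\ge\pi^2$ shows that the ratio is at least $\pi^2/\kappa$ when $\sigma_1=0$. Since $\kappa\to1$ as $\eta\downarrow0$, the ratio tends to $\pi^2$. □
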